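\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\vb}{\overline{v}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Connectivity-Preserving Swarm Teleoperation With Independent Random Delays: The Speed Limit and a Two-Thirds Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that must stay within range of its neighbours' last reported positions has to stop when their reports are late. This paper determines how fast a swarm of such robots can be teleoperated when its links are fixed and its packets arrive in order after independent, identically distributed transit times $\tau$ of finite mean. On every tree, the supremum of the speeds of all causal controllers equals the communication radius divided by a last-passage time constant. A distributed controller for Euler-Lagrange robots approaches this limit as its force budget grows. For trees with uniform, log-concave volume growth, a series with exponent $2/3$ evaluates the time constant up to a factor independent of the swarm size and of the delay law. Consequently, the chain is the fastest network up to a universal factor, and arbitrarily large swarms can keep a size-independent speed if and only if $\int_0^\infty t^{1/3}\,\mathbb{P}(\tau>t)^{2/3}dt<\infty$. The same proof gives a necessary and sufficient condition for linear growth of directed last-passage percolation in every dimension.
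\end{abstract}

\section{Introduction}

Swarm teleoperation lets one person steer many slave robots through a single master~\cite{Franchi,Lee}. Because radios have finite range, the slaves must preserve their communication links as they move~\cite{Ji}. Yang, Shi and Constantinescu~\cite{Yang} formulated this requirement for delayed communications: every slave must remain within the communication radius of the delayed position of each neighbour. They enforced it on tree networks by modulating coupling and damping gains, and later treated synchronization with bounded actuators~\cite{Yang2}.

These designs rely on a bound on all delays, and they do not establish the best speed available to the operator. Yet retransmission protocols can produce heavy-tailed delays~\cite{Jelenkovic}. In a large swarm, some packet is then always very late. The slave that awaits it stops, its neighbours stop in turn, and stoppages from different places compound. Two questions follow. Can an arbitrarily large swarm keep moving at a useful speed? Which network should it preserve?

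Related questions arise for synchronized processors and for queues with blocking, whose throughputs are given by last-passage times~\cite{Baccelli,Rajsbaum}. Let $\Fb$ be the tail of the delay law. On a line, a finite second moment is necessary for size-independent throughput, and Martin's condition $\int\Fb^{1/2}<\infty$ is sufficient~\cite{Cox,Martin02,Martin04}. For regularly varying tails on more general networks, \cite{Zeng} compares the tail index with a dimension of the network. Ganguly, Ginsburg and Nam~\cite{GGN} answered a question of Martin by showing that a finite second moment does not suffice. For $\Fb(t)=t^{-2}$, they bounded the slowdown from below by the power $3/4$ of a logarithm, up to a lower-order factor. No necessary and sufficient condition appears to have been known, even on the line.

This paper keeps the link condition of~\cite{Yang}. It replaces the delay bound by independent, identically distributed (i.i.d.) transit times with finite mean and in-order delivery. Within this model, it has four contributions:
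\begin{enumerate}[label=(\roman*)]
\item It identifies the exact speed limit of every tree, over all causal motion and transmission policies (Theorem~\ref{thm1}).
\item It evaluates this limit up to constant factors for every delay law and every swarm size, on trees and products of trees with uniform, log-concave growth (Theorem~\ref{thm2}).
\item It shows that no fixed network beats the chain by more than a universal factor, and gives exact integral tests for size-independent speed (Corollaries~\ref{cor1} and~\ref{cor2}).
\item It characterizes linear growth of directed last-passage percolation in every dimension (Corollary~\ref{cor3}).
\end{enumerate}

The lower bound on the passage times sharpens the coarse-to-fine construction of~\cite{GGN} and carries it to trees. The exponent $3/4$ and the use of a quadratic energy for Lipschitz curves go back to grid matching~\cite{Leighton,Talagrand}. The main new step is the matching upper bound. It inserts the long delays met by a walk in decreasing order of size, so that all scales draw on one telescoping energy.

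\section{Problem Formulation}

Consider $N\ge2$ slaves with Euler-Lagrange dynamics
\begin{equation}\label{dyn}
\mathbf{M}_i(\bx_i)\ddot\bx_i+\mathbf{C}_i(\bx_i,\dot\bx_i)\dot\bx_i=\mathbf{u}_i,\qquad \bx_i\in\mathbb{R}^n,
\end{equation}
and the usual properties:
\begin{enumerate}[label=P.\arabic*]
\item $\lambda_{i1}\mathbf{I}\preceq\mathbf{M}_i\preceq\lambda_{i2}\mathbf{I}$ with $\lambda_{i1}>0$;
\item $\dot{\mathbf{M}}_i-2\mathbf{C}_i$ is skew-symmetric;
\item $\|\mathbf{C}_i(\bx,\mathbf{a})\mathbf{b}\|\le c_i\|\mathbf{a}\|\|\mathbf{b}\|$.
\end{enumerate}
The links to be preserved form a fixed connected graph $\G$. Let $\mathcal{N}_i$ be the set of neighbours of $i$, $d$ the hop distance, $\Delta$ the diameter, and $B(i,\rho)=\{j:d(i,j)\le\rho\}$.

A slave sends packets to a neighbour at times of its choice, finitely many in finite time. Each packet carries the current position of the sender and any other data. Let $T_{ij}(t)$ be the age of the latest position of $i$ that $j$ has received. Initial positions count as received at $t=0$. As in~\cite{Yang}, the links are preserved if
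\begin{equation}\label{link}
\|\bx_j(t)-\bx_i(t-T_{ij}(t))\|<r\quad\forall t\ge0,\ \forall j,\ \forall i\in\mathcal{N}_j,
\end{equation}
where $r$ is the communication radius.

\begin{assumption}\label{a1}
The slaves start at rest, and neighbours start closer than $r-\epsilon$ for some $\epsilon\in(0,r)$.
\end{assumption}

\begin{assumption}\label{a2}
The transit times of the packets are independent copies of a random variable $\tau>0$ with finite mean and tail $\Fb(t)=\mathbb{P}(\tau>t)$. A packet is delivered once its transit time has elapsed and all earlier packets on the same directed link have been delivered.
\end{assumption}

\begin{assumption}\label{a3}
The operator supplies the informed slave~$1$ with a route, which is a $1$-Lipschitz curve $\by:[0,\infty)\to\mathbb{R}^n$ with $\by(0)=\bx_1(0)$. The swarm sets the pace and may read the route ahead of its position.
\end{assumption}

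These assumptions hold throughout. A controller selects the forces and the sending times. It is \emph{causal} if it does not use the transit times of packets not yet sent. It may be centralized and randomized. It \emph{has speed} $v$ if, for every route, almost surely \eqref{link} holds and there is a continuous nondecreasing $s$ with $s(0)=0$ and
\[
\|\bx_1(t)-\by(s(t))\|\le r,\qquad \liminf_{t\to\infty}s(t)/t\ge v.
\]

\begin{problem}
Find the supremum $v^*(\G)$ of the speeds of causal controllers. Determine for which delay laws and networks it stays bounded away from zero as $N\to\infty$.
\end{problem}

\begin{remark}
The speed limits below depend on \eqref{link} and on in-order delivery. They do not cover models in which a slave may leave its neighbour's last reported position by dead reckoning, or in which a new packet may overtake a late one.
\end{remark}

The analysis uses Kingman's theorem~\cite{Kingman} in the following form.
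\begin{enumerate}[label=L.1]
\item Let $X_k\ge0$ be integrable functions of an i.i.d.\ sequence with shift $\Theta$, such that $X_{k+l}\le X_k+X_l\circ\Theta^k$. Then $X_k/k$ converges to a constant almost surely and in mean.
\end{enumerate}

\section{Main Results}

The section begins by reducing the speed limit to a last-passage time constant. It then bounds that constant from both sides, and ends with the consequences for large swarms.

\subsection{Speed Limit by Last-Passage Times}

Let $\G$ be bipartite, for example a tree, and let $\pi_i\in\{0,1\}$ be the parity of $d(1,i)$. A \emph{site} consists of a directed link $(i,j)$ and a level $k\ge0$ with $k\equiv\pi_i\pmod 2$. Give the sites i.i.d.\ weights $\tau_{ij}(k)$ distributed as $\tau$. Set $t_i(0)=0$ if $\pi_i=0$, and
\begin{equation}\label{rec}
t_j(k+1)=\max_{i\in\mathcal{N}_j}\big(t_i(k)+\tau_{ij}(k)\big),\quad k+1\equiv\pi_j.
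\end{equation}
Then $L(H)=\max_jt_j(H)$ is the largest weight $\sum_{k<H}\tau_{i_ki_{k+1}}(k)$ of a walk $i_0,\dots,i_H$ with $\pi_{i_0}=0$.

The sequence $L(2k)$ satisfies L.1. Extending walks shows that $L(H-\Delta)\le t_j(H)\le L(H)$. Hence there is a constant $\mu(\G)\in[\E\tau,\infty)$ such that
\begin{equation}\label{mu}
L(H)/H\to\mu(\G),\qquad t_j(H)/H\to\mu(\G),
\end{equation}
almost surely and in mean.

\begin{proposition}\label{p1}
Every causal controller that preserves the links of $\G$ satisfies, almost surely,
\[
\limsup_{t\to\infty}\|\bx_1(t)-\bx_1(0)\|/t\le r/\mu(\G).
\]
\end{proposition}

\begin{proof}
Let $f(\bx)=\|\bx-\bx_1(0)\|-\Delta r$. This function is $1$-Lipschitz and is negative at all initial positions. For $k\equiv\pi_i$, call a packet on $(i,j)$ \emph{$k$-critical} if it is the first one that carries a position with $f\ge kr$. This property is known when the packet is sent.

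Generate the transit times as follows. A critical packet receives $\tau_{ij}(k)$ for the least $k$ for which it is critical. All other packets draw from an independent i.i.d.\ supply. Each variable is used at most once and is selected before it is observed. The closed loop therefore has the correct law.

Suppose that a $k$-critical packet leaves $i$ at time $t$. Until then, $j$ has received only positions of $i$ with $f<kr$. By \eqref{link}, $f(\bx_j)<(k+1)r$ on $[0,t]$, and so $f(\bx_i(t))<(k+2)r$. Thus a packet is critical for only one $k$, and its transit time is $\tau_{ij}(k)$.

Let $\hat t_j(k)\in[0,\infty]$ be the first time at which $f(\bx_j)\ge kr$. By \eqref{link}, at time $\hat t_j(k+1)$ slave $j$ holds a position with $f>kr$ from each neighbour $i$. By in-order delivery, the $k$-critical packet on $(i,j)$ has arrived. Hence $\hat t_j(k+1)\ge\hat t_i(k)+\tau_{ij}(k)$. Induction gives $\hat t_j(k)\ge t_j(k)$, and \eqref{mu} completes the proof.
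\end{proof}

The proof does not use \eqref{dyn}. It therefore also covers user forces applied directly to the informed slave, as in~\cite{Yang}.

\subsection{Leapfrog Control}

Choose a reference speed $\vb>0$ and a tolerance $0<\eta\le\epsilon/6$. Slave $i$ tracks a reference $\bp_i(t)$ through the sliding variable of~\cite{Slotine}, without velocity feedforward:
\begin{equation}\label{ctrl}
\mathbf{u}_i=-K_i\bs_i,\quad \bs_i=\dot\bx_i+\sigma\be_i,\quad \be_i=\bx_i-\bp_i,
\end{equation}
where $\sigma=2\vb/\eta$ and $K_i>\sqrt{\lambda_{i2}/\lambda_{i1}}\;\vb\,(8\lambda_{i2}/\eta+6c_i)$.

\begin{lemma}\label{l1}
If $\bp_i$ is $\vb$-Lipschitz and $\bp_i(0)=\bx_i(0)$, then $\|\be_i\|\le\eta$ and $\|\mathbf{u}_i\|\le K_i\vb$ at all times.
\end{lemma}

\begin{proof}
Let $W=\bs_i^\mathsf{T}\mathbf{M}_i\bs_i$, so that $W(0)=0$. As long as $W\le\lambda_{i1}\vb^2$, one has $\|\bs_i\|\le\vb$. The equation $\dot\be_i=-\sigma\be_i+\bs_i-\dot\bp_i$ then gives $\|\be_i\|\le\eta$, $\|\dot\bx_i\|\le3\vb$ and $\|\dot\be_i\|\le4\vb$. By P.1--P.3,
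\begin{align*}
\tfrac12\dot W&=-K_i\|\bs_i\|^2+\sigma\bs_i^\mathsf{T}(\mathbf{M}_i\dot\be_i+\mathbf{C}_i\be_i)\\
&\le-\|\bs_i\|\big(K_i\|\bs_i\|-\vb^2(8\lambda_{i2}/\eta+6c_i)\big).
\end{align*}
Since $\|\bs_i\|^2\ge W/\lambda_{i2}$, this is negative when $W$ is close to $\lambda_{i1}\vb^2$. So $W$ never reaches that value.
\end{proof}

Let $h=r-3\eta$ and $k_0=\Delta+\lceil2\Delta r/\epsilon\rceil$. Let $\kappa(z)$ equal $1$ for $z\le\Delta$ and decrease linearly to $0$ at $z=k_0$. The curves
\[
\bw_i(z)=\begin{cases}\bx_1(0)+\kappa(z)(\bx_i(0)-\bx_1(0)),&z\le k_0,\\ \by(h(z-k_0)),&z\ge k_0,\end{cases}
\]
first gather the slaves and then follow the route. They are $\epsilon/2$-Lipschitz before $k_0$ and $h$-Lipschitz everywhere. Since $h\ge r-\epsilon/2$, neighbours satisfy
\begin{equation}\label{way}
\|\bw_j(z)-\bw_i(k)\|\le h\quad\text{for }k\in\mathbb{Z},\ |z-k|\le1.
\end{equation}

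Set $\bp_j=\bw_j(z_j)$ with $z_j(0)=-\pi_j$. Slaves with $\pi_j=0$ send packet number $0$ at time $0$. Every slave $j$ then repeats the following cycle, which is scheduling by edge reversal~\cite{Barbosa}:
\begin{enumerate}
\item wait at $z_j=k-1$ for packet $k$ from all neighbours;
\item raise $z_j$ to $k+1$ at the rate $\vb/h$;
\item send packet $k+1$ to all neighbours.
\end{enumerate}
Packet $k$ of the informed slave contains $\bx_1(0)$ and the route up to $z=k+\Delta$. All slaves forward these data. Each hop raises the packet number by one, so every slave has the data when it needs them.

\begin{theorem}\label{thm1}
On every connected bipartite network, and in particular on every tree, the leapfrog control preserves all links for all transit times. It satisfies $\|\mathbf{u}_i\|\le K_i\vb$ and has speed $\big(\mu(\G)/h+2/\vb\big)^{-1}$. Consequently,
\begin{equation}\label{cap}
v^*(\G)=r/\mu(\G).
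\end{equation}
\end{theorem}

\begin{proof}
Suppose that the last packet that $j$ holds from $i$ has number $k$, where the initial position counts as number $-\pi_i$. The cycle forces $|z_j-k|\le1$. By Lemma~\ref{l1} and \eqref{way}, the distance in \eqref{link} is at most $h+2\eta<r$.

By \eqref{rec}, slave $j$ sends packet $k$ at time $t_j(k)+2hk/\vb$. The speed follows from \eqref{mu}. Letting $\eta\to0$ and $\vb\to\infty$ gives $v^*\ge r/\mu$. Proposition~\ref{p1}, applied to a straight route, gives the reverse inequality.
\end{proof}

\begin{remark}
The gains and force bounds depend on neither $\G$ nor $\Fb$. Only the start-up and the look-ahead use $\Delta$. For fixed actuators, the speed thus stays bounded away from zero exactly when $\mu(\G)$ stays bounded.
\end{remark}

\subsection{Upper Bound on the Time Constant}

From now on, let $\G$ be a Cartesian product of $q$ trees, and set
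\[
\gamma=2/(q+2).
\]
The main case is a single tree, for which $q=1$ and $\gamma=2/3$. Products of chains are grids.

Let $V:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\log V$ concave. The letter $R$ always ranges over $1,2,4,\dots$. Consider two growth conditions, the second with a constant $A\ge1$:
\begin{enumerate}[label=G.\arabic*]
\item $|B(i,\rho)|\le V(\rho)$ for all $i$ and all $\rho\ge1$;
\item $|B(i,AR)|\ge V(R)$ for all $i$ and all $R\le\Delta$, and every factor tree has diameter at least $\Delta/A$.
\end{enumerate}
The last requirement is automatic for a tree. The time constant will be compared with the nonincreasing function
\begin{equation}\label{S}
S(T)=\sum_{R\le\Delta}\big(R\,V(R)\Fb(TR)\big)^{\gamma}+N\sum_{R>\Delta}R\,\Fb(TR).
\end{equation}
Dividing all transit times by $T$ reduces each comparison to $T=1$. In that case, write
\[
\theta_R=\big(R\,V(R)\Fb(R)\big)^\gamma .
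\]

The \emph{position} of the site $(i,j)$ of level $k$ is $(k,i)$. Take two positions $P$ and $Q$ whose levels differ by $\ell>0$ and whose distance in the $a$th factor tree is $d_a$. Define the energy
\[
\varphi(P,Q)=\sum_{a=1}^q\big(d_a+d_a^2/\ell\big).
\]
If $\sum_ad_a\le\ell$, as happens along a walk, then $\varphi(P,Q)\le2\ell$. The \emph{cost} of inserting a position $X$ of intermediate level is
\[
\delta=\varphi(P,X)+\varphi(X,Q)-\varphi(P,Q).
\]
The next lemma shows that cheap insertions are few.

\begin{lemma}\label{l2}
Costs are nonnegative. Suppose that G.1 holds, that the levels of $P$ and $Q$ differ by at most $\ell$, and that $z\ge1$. Then each intermediate level has at most
\[
2q\big(1+\sqrt{\ell/z}\big)^q\,V\big((q+2)z\big)
\]
sites of cost at most $z$.
\end{lemma}

\begin{proof}
The bound increases with $\ell$, so let the levels differ by exactly $\ell$. Let $X$ split this gap into $\ell_1+\ell_2$. In one factor tree, let the path from $P$ to $Q$ have length $D$. Let $X$ lie at distance $b$ from this path, with its nearest path vertex at distance $x$ from $P$. This factor contributes
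\[
2b+\frac{(x+b)^2}{\ell_1}+\frac{(D-x+b)^2}{\ell_2}-\frac{D^2}{\ell}
\ge2b+\frac4\ell\Big(x-\frac{D\ell_1}{\ell}\Big)^2
\]
to $\delta$. Hence $\delta\ge0$.

If $\delta\le z$, the distances $b$ sum to at most $z/2$, and each $x$ lies in a fixed interval of length $\sqrt{z\ell}$. All path vertices in that interval lie within $z$ of one of at most $1+\sqrt{\ell/z}$ of them. So $X$ lies in one of at most $(1+\sqrt{\ell/z})^q$ balls of radius $(q+\frac12)z$. Both ends of its link lie in the concentric ball of radius $(q+2)z$.

The edges of $\G$ split into $q$ forests. A vertex set $U$ therefore spans at most $2q|U|$ directed links, and G.1 gives the claim.
\end{proof}

\begin{proposition}\label{p2}
If G.1 holds and $S(T)\le1$, then $\mu(\G)\le CT$, where $C$ depends only on $q$.
\end{proposition}

\begin{proof}
Take $T=1$, so that $\sum_{R\le\Delta}\theta_R\le1$. Consider the sites with levels in $[0,H)$, and let $H\to\infty$ with $\G$ fixed. A site has \emph{class} $R$ if its weight lies in $(R,2R]$.

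Weights of at most $4(q+2)$ contribute at most $4(q+2)H$ to any walk. Each level has at most $2qN$ sites. By the law of large numbers and \eqref{S}, all sites of classes $R>\Delta$ together weigh at most $(4q+o(1))H$. It remains to treat the classes with $2(q+2)\le R\le\Delta$. Let $J$ be their number.

\emph{Step 1: order of insertion.} An \emph{itinerary} is a set of sites with distinct levels, each labelled with one of these $J$ classes. It is \emph{realized} if every label is the true class of its site. Let $m_R$ be the number of sites labelled $R$.

Start with the two end positions $(-\Delta,1)$ and $(H+\Delta,1)$, and put $H'=H+2\Delta$. Insert the sites in decreasing order of their labels. Within label $R$, rank the sites $1,\dots,m_R$ by level. Insert them in decreasing order of the largest power of two that divides the rank, breaking ties by rank.

Each insertion has two parameters. Its cost $\delta$ is measured between the nearest positions already present on either side. Its \emph{span} $\ell$ is the level gap between the nearest positions already present on either side that have the same label or are end positions.

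At most $m_R/2^j$ ranks are odd multiples of $2^j$, and their spans do not overlap. The Cauchy-Schwarz inequality gives
\begin{equation}\label{span}
\sum_{\text{label }R}\sqrt\ell\le\sum_{j\ge0}\sqrt{m_RH'/2^j}\le4\sqrt{m_RH'}.
\end{equation}

\emph{Step 2: one insertion.} Let $g_R\ge0$ be the right derivative of $\log V$ at $R$, and let $\beta_R=g_R+1/R$. By concavity, $1/\beta_R$ is nondecreasing in $R$. Moreover,
\[
1/\beta_R\le R,\qquad V(jR/2)\le V(R)e^{g_R(j-2)R/2}\quad(j\ge1).
\]

Fix the counts $(m_R)$ and all earlier insertions. They determine the label $R$ and the span $\ell$ of the next site, which has at most $\ell$ possible levels. Put $z=R/(2q+4)\ge1$, and group the possible sites by $(j-1)z\le\delta<jz$. Lemma~\ref{l2} yields
\begin{align*}
&\sum_{\text{sites}}\Fb(R)\,e^{\beta_R(R/2-(q+2)\delta)}\\
&\quad\le2q\ell\,\Fb(R)\big(1+\sqrt{\ell/z}\big)^q\sum_{j\ge1}V(jR/2)e^{-\beta_R(j-2)R/2}\\
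&\quad\le10q\,\theta_R^{1/\gamma}\,\frac{\ell}{R}\big(1+\sqrt{\ell/z}\big)^q,
\end{align*}
because $\sum_{j\ge1}e^{-(j-2)/2}<5$.

Let $u=\theta_R\ell/R$. Since $1/\gamma=1+q/2$ and $\theta_R\le1$, the last expression is at most $C_0(u+u^{1/\gamma})$. This in turn is at most $e^{C_1\sqrt u-1}$, with $C_0$ and $C_1$ depending only on $q$. Give the insertion the \emph{score}
\[
Z=\beta_R\big(R/2-(q+2)\delta\big)+1-C_1\sqrt{\theta_R\ell/R}.
\]
Then
\begin{equation}\label{kraft}
\sum_{\text{sites}}\Fb(R)\,e^{Z}\le1.
\end{equation}

\emph{Step 3: all itineraries.} By independence, an itinerary is realized with probability at most $\prod_R\Fb(R)^{m_R}$. Apply \eqref{kraft} repeatedly, from the last insertion to the first. For fixed counts, the sum of $e^{\sum Z}$ over the realized itineraries has expectation at most $1$.

There are at most $(H+1)^J$ choices of counts. By Markov's inequality, with probability at least $1-1/(H+1)$, every realized itinerary satisfies
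\begin{equation}\label{good}
\textstyle\sum Z\le(J+1)\log(H+1).
\end{equation}

\emph{Step 4: summing the scales.} Assume \eqref{good}. Take any walk, and form the itinerary of its sites in the $J$ classes. Let $Z_R$ and $D_R$ be the total score and the total cost of class $R$. The costs telescope to at most the energy of the complete itinerary. Hence
\begin{equation}\label{tele}
\textstyle\sum_RD_R\le2H'.
\end{equation}
By \eqref{span} and the inequality $m-4C_1\sqrt{mx}\ge-4C_1^2x$, together with $1/\beta_R\le R$,
\begin{equation}\label{class}
Z_R/\beta_R\ge m_RR/2-(q+2)D_R-4C_1^2H'\theta_R.
\end{equation}

Deleting all classes below some $R'$ leaves a realized itinerary with unchanged scores. So \eqref{good} bounds every sum $\sum_{R\ge R'}Z_R$. The weights $1/\beta_R$ are positive, nondecreasing and at most $\Delta$. Summation by parts therefore gives
\[
\textstyle\sum_RZ_R/\beta_R\le\Delta(J+1)\log(H+1)=o(H).
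\]
With \eqref{tele} and \eqref{class}, the $J$ classes contribute at most
\[
\textstyle\sum_R2Rm_R\le\big(8(q+2)+16C_1^2\big)H'+o(H),
\]
uniformly over walks. Thus $L(H)\le CH$ with probability tending to one, and \eqref{mu} finishes the proof.
\end{proof}

\subsection{Lower Bound on the Time Constant}

A walk can reach a long delay by a detour into a side branch, or by changing its timing along its current path. Detours consume speed linearly. Timing changes have mean zero and accumulate only quadratically. The next proof uses both.

For each vertex $i$, fix a neighbour $i'$ and put $\xi(t,i)=\tau_{ii'}(4t+\pi_i)$ for integers $t\ge0$. These variables are i.i.d. A \emph{tour} is a finite sequence of pairs $(t,i)$ with increasing times, in which the distance between consecutive vertices is at most their time gap. Let $\Xi(H)$ be the largest sum of $\xi$ over tours with times below $H$.

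Between two pairs with time gap $g\ge1$, a walk has at least $4g-2$ free steps and needs at most $g+1$. The parities agree, so a single walk collects the whole tour. Hence
\begin{equation}\label{tour}
\limsup_{H\to\infty}\E\,\Xi(H)/H\le4\mu(\G).
\end{equation}

\begin{proposition}\label{p3}
If G.2 holds and $S(T)\ge1/2$, then $\mu(\G)\ge cT$, where $c>0$ depends only on $q$ and $A$.
\end{proposition}

\begin{proof}
Take $T=1$, $\Lambda=200Aq^2$ and $\theta_*=1/(1024A\Lambda)$. It suffices to bound the left side of \eqref{tour} from below.

\emph{Step 1: two simple cases.} Suppose that $\theta_R>\theta_*$ for some $R\le\Delta$. Fix a ball of radius $AR$, and cut time into periods of length $R+\lceil2AR\rceil$. In each period, a tour can pick any vertex of the ball at any of the first $R$ times. One of these pairs has $\xi>R$ with probability at least $1-\exp(-\theta_*^{1/\gamma})$. This proves the claim.

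Suppose next that the second sum in \eqref{S} is at least $1/4$. In each period of length $2\Delta$, a tour can collect the largest of $\Delta N$ variables. Its mean is at least
\[
\sum_{R>\Delta}\frac R4\min\big(1,\Delta N\Fb(R)\big)\ge\frac\Delta{16},
\]
which again proves the claim.

It remains to treat the case in which all $\theta_R\le\theta_*$ and $\sum_{R\le\Delta}\theta_R\ge1/4$.

\emph{Step 2: choice of scales.} Discard the scales with $\theta_R<A\Lambda R/\Delta$. Their total is at most
\[
\sum_{R\le\Delta}\sqrt{\theta_*A\Lambda R/\Delta}\le1/8.
\]
Among the rest, keep $R$ if no larger remaining scale has a larger value of $\theta_RR^{-\gamma/2}$. Each remaining $R$ has a kept $R'\ge R$ with $\theta_R\le\theta_{R'}(R/R')^{\gamma/2}$. The kept scales therefore have total at least $(1-2^{-\gamma/2})/8$.

Now retain the best residue class of $\log_2R$ modulo $4$, and drop scales one at a time until the total is at most $1$. The resulting set $\mathcal{R}$ satisfies
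\begin{equation}\label{sel}
c_0\le\textstyle\sum_{R\in\mathcal{R}}\theta_R\le1,
\end{equation}
with $c_0>0$ depending only on $q$.

Put $\ell_R=\Lambda R/\theta_R$, so that $\ell_R\le\Delta/A$. For $R<R'$ in $\mathcal{R}$, one has $R'\ge16R$ and $\theta_{R'}/\theta_R\le(R'/R)^{\gamma/2}$. Therefore
\begin{equation}\label{sep}
\ell_{R'}\ge4\ell_R,\qquad \Fb(R')\le\Fb(R)/4.
\end{equation}

\emph{Step 3: refinement of a curve.} Regard the edges of the factor trees as unit intervals. A \emph{plan} is a continuous curve in their product, with its time interval $[0,H]$ divided into \emph{legs}. On each leg, every coordinate follows a shortest path at constant speed. Put $w_0=1/(2q)$. A leg is \emph{live} if all $q$ speeds lie in $[w_0/2,3w_0/2]$.

Initially, every coordinate shuttles at speed $w_0$ along a path of length $\Delta/A$. Take $H$ to be a multiple of the resulting leg duration. Then process the scales $R\in\mathcal{R}$ in decreasing order.

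At scale $R$, cut each live leg into windows with durations in $[\ell_R,2\ell_R]$. The middle third of a window contains at least $\ell_R/4$ integer times. For each such time $t$, shift every coordinate of the plan forward along its current path by $4ARj$, where $j\in\{0,\dots,\lfloor\theta_R^{-1/2}\rfloor\}$ is chosen separately for each coordinate. These shifts fit because $4AR\theta_R^{-1/2}\le w_0\ell_R/6$.

Round each shifted point to a nearest vertex. The balls of radius $AR$ about these vertices are disjoint. Call $(t,i)$ a \emph{candidate} if $i$ lies in one of them. By G.2, the window has at least $\frac14\ell_R\theta_R^{-q/2}V(R)$ candidates.

If some candidate has $\xi>R$, mark the first one in a fixed order. Replace the window by two legs that pass through the marked pair. Otherwise, leave the window as one leg. The new legs last at least $\ell_R/3$, so \eqref{sep} allows the next scale to proceed. Marked pairs are ends of legs and never move again.

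Earlier scales have examined only the events $\{\xi>R'\}$ with $R'>R$ in $\mathcal{R}$. Condition on all these events. The variables remain independent, and by \eqref{sep} each exceeds $R$ with probability at least $\Fb(R)/2$. Since
\[
\tfrac18\ell_R\theta_R^{-q/2}V(R)\Fb(R)=\Lambda/8,
\]
each window receives a mark with conditional probability at least $1/2$.

\emph{Step 4: control of the speeds.} In each coordinate, a marked vertex is within $6AR\theta_R^{-1/2}$ of the old position at the same time. The speed therefore changes by at most $18A\sqrt{\theta_R}/\Lambda\le w_0/2$. Only live legs are modified, so every speed stays at most $2w_0=1/q$. Hence the marked pairs form a tour.

The marked vertex is also within $2AR$ of the old path. The mean speed over the window therefore increases by an amount in $[0,4A\theta_R/\Lambda]$. Let $w_a(t)$ be the speed of coordinate $a$, and define
\[
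Y=\frac1H\int_0^H\sum_{a=1}^q(w_a(t)-w_0)^2dt.
\]
Before a window is modified, $w_a-w_0$ is constant on it and has modulus at most $w_0/2$. Expanding the square shows that scale $R$ increases $Y$ by at most
\[
q\Big(\frac{4Aw_0}{\Lambda}+\frac{324A^2}{\Lambda^2}\Big)\theta_R\le\frac{w_0^2}8\,\theta_R.
\]
By \eqref{sel}, $Y\le w_0^2/8$ at every scale. The integrand exceeds $w_0^2/4$ on legs that are not live. So live legs always occupy at least half of $[0,H]$.

Scale $R$ thus has at least $H/(4\ell_R)$ windows, and
\[
\E\,\Xi(H)\ge\sum_{R\in\mathcal{R}}\frac{RH}{8\ell_R}\ge\frac{c_0H}{8\Lambda}.\qedhere
\]
\end{proof}

\subsection{Size-Independent Swarm Teleoperation}

Define the \emph{effective delay}
\[
T_*=\inf\{T>0:S(T)\le1\}.
\]
It is finite because $\E\tau<\infty$.

\begin{theorem}\label{thm2}
Let $\G$ be a tree, or a product of $q$ trees, that satisfies G.1 and G.2 with a nondecreasing log-concave $V$. Then
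\[
c\,\frac r{T_*}\le v^*(\G)\le C\,\frac r{T_*},
\]
where $c,C>0$ depend only on $q$ and $A$. They do not depend on $N$, $V$ or the delay law.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{p2} to every $T>T_*$ and Proposition~\ref{p3} to every $T<T_*$. Then use \eqref{cap}.
\end{proof}

Consider a family of products of $q$ trees with $N\to\infty$. Say that it has \emph{growth exponent} $\nu\ge1$ if there is a fixed $a\ge1$ such that all factors have diameter at least $\Delta/a$ and
\[
\rho^\nu/a\le|B(i,\rho)|\le a\rho^\nu\quad\text{for all }i\text{ and }1\le\rho\le\Delta.
\]
Chains have $\nu=q=1$, and grids with equal sides have $\nu=q$.

\begin{corollary}\label{cor1}
A family with growth exponent $\nu$ has $\inf v^*>0$ if and only if
\begin{equation}\label{test}
\int_1^\infty\big(t^{\nu+1}\Fb(t)\big)^{\gamma}\,\frac{dt}t<\infty.
\end{equation}
For trees, $\gamma=2/3$ whatever the value of $\nu$.
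\end{corollary}

\begin{proof}
G.1 and G.2 hold with $V(\rho)=\min(a\rho^\nu,N)$ and $A=a^2$. Let
\[
S_\infty(T)=\sum_R\big(aR^{\nu+1}\Fb(TR)\big)^\gamma.
\]
Since $\Fb$ is monotone, for each $T$ this series converges exactly when \eqref{test} holds.

If it converges, choose $T$ so large that $S_\infty(T)\le1$. For $R>\Delta$ one has $N\le aR^\nu$, and $x\le x^\gamma$ on $[0,1]$. Hence $S(T)\le1$ throughout the family.

If it diverges, then $S(T)\to\infty$ for every $T$, because $N$ and $\Delta$ both tend to infinity. Hence $T_*\to\infty$. Theorem~\ref{thm2} gives the claim in both cases.
\end{proof}

\begin{corollary}\label{cor2}
Let $\mathcal{P}_N$ be the chain of $N$ slaves. There is a universal constant $C$ such that every connected network on $N$ slaves satisfies $v^*(\G)\le Cv^*(\mathcal{P}_N)$. Arbitrarily large networks with speeds bounded away from zero exist if and only if
\begin{equation}\label{law}
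\int_0^\infty t^{1/3}\,\Fb(t)^{2/3}\,dt<\infty.
\end{equation}
\end{corollary}

\begin{proof}
A controller that preserves $\G$ also preserves a spanning tree. By Proposition~\ref{p1}, it suffices to consider a tree $\G$.

Let $V(\rho)=\min(3\rho,N)$. Every tree satisfies G.2 with $A=3$, and the chain also satisfies G.1. The two functions $S$ differ only in the terms with $\Delta<R<N$, where $\Delta$ is the diameter of $\G$.

For these terms, put $x=NR\Fb(TR)$ and $y=V(R)/N$. The arithmetic-geometric mean inequality gives $(xy)^{2/3}\le\frac43x+\frac1{12}y^2$, and the values $y^2$ sum to less than $4$. Thus
\[
S_{\mathcal{P}_N}(T)\le\tfrac43S_\G(T)+\tfrac13.
\]
If $T$ is below the effective delay of the chain, then $S_\G(T)>1/2$. Propositions~\ref{p2} and~\ref{p3} now give $\mu(\mathcal{P}_N)\le C\mu(\G)$. The second claim follows from Corollary~\ref{cor1} with $\nu=q=1$.
\end{proof}

The grid case closes the gap between the necessary and the sufficient conditions of~\cite{Cox,Martin04,GGN} for directed percolation.

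\begin{corollary}\label{cor3}
Place i.i.d.\ copies of $\tau$ on $\mathbb{Z}_{\ge0}^{q+1}$, where $q\ge1$. Let $\Gamma_H$ be the largest weight of a directed path with $H$ vertices that starts at the origin. Then $\sup_H\E\Gamma_H/H<\infty$ if and only if
\[
\int_1^\infty\big(t^{q+1}\Fb(t)\big)^{2/(q+2)}\,\frac{dt}t<\infty.
\]
\end{corollary}

\begin{proof}
Take the coordinate sum as time and delete the last coordinate. A directed path then becomes a tour in the $q$-dimensional grid of side $H$. Repeat such tours, allowing $H$ time units for each return to the corner. By \eqref{tour}, $\E\Gamma_H/H\le8\mu$ for that grid.

Conversely, split the weight of a walk on a grid among the $2q$ link directions. Number the grid coordinates from $0$. The injection
\[
(k,x)\mapsto\big(x_1+k,\dots,x_q+k,\ k+\Delta-\textstyle\sum_ax_a\big)
\]
maps every walk into a directed path. Hence $\E L(H)\le2q\,\E\Gamma_{(q+1)H+\Delta}$.

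So $\E\Gamma_H/H$ is bounded exactly when $\mu$ is bounded over all grids. Corollary~\ref{cor1} completes the proof.
\end{proof}

\section{Examples}

The examples in this section are analytical. The symbol $\asymp$ denotes equality up to factors independent of $N$.

\medskip\noindent\textbf{Power-law delays}

Let $\Fb(t)=t^{-\alpha}$ for $t\ge1$, with $\alpha>1$. For growth exponent $\nu$ and $T\ge1$,
\[
S(T)\asymp T^{-\alpha\gamma}\sum_{R\le\Delta}R^{(\nu+1-\alpha)\gamma}+T^{-\alpha}\Delta^{\nu+1-\alpha}.
\]
Theorem~\ref{thm2} gives
\[
\frac{v^*}r\asymp\begin{cases}1,&\alpha>\nu+1,\\ (\log N)^{-1/(\alpha\gamma)},&\alpha=\nu+1,\\ \Delta^{1-(\nu+1)/\alpha},&\alpha<\nu+1.\end{cases}
\]
In particular, a chain with $\alpha=2$ has speed of exact order $r(\log N)^{-3/4}$.

\medskip\noindent\textbf{Delays near the threshold}

Let $\Fb(t)=t^{-2}(\log t)^{-b}$ for large $t$. The variance is finite for $b>1$, and Martin's condition holds for $b>2$. By \eqref{law}, a size-independent speed is possible exactly when $b>3/2$.

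\medskip\noindent\textbf{Shallow trees}

Stars satisfy G.1 and G.2 with $V=N$ and $A=2$. Complete binary trees satisfy them with $V(\rho)=\min(8^\rho,N)$ and $A=6$. Under the power law above, their speeds have the orders $rN^{-1/\alpha}$ and $rN^{-1/\alpha}(\log N)^{1-1/\alpha}$, respectively. Both tend to zero for every $\alpha$. A shallow tree relays a command in few hops, but it also spreads each stoppage to the whole swarm in few hops.

\section{Conclusions}

For i.i.d.\ transit times with in-order delivery, this paper has expressed the best connectivity-preserving teleoperation speed of a tree network through a last-passage time constant, and has given a distributed controller that approaches it. Under uniform, log-concave growth, a series with exponent $2/3$ determines the constant up to a factor independent of the swarm size and the delay law. The chain is optimal among fixed networks up to a universal factor, and \eqref{law} is the exact condition under which an arbitrarily large swarm keeps a size-independent speed. Matching explicit estimates for trees of nonuniform growth, correlated delays, and networks that may switch their links remain open.

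\end{document}
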